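# Retractions along normals and prox-regularity in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sebbah's reduction of a variational inequality to an equation uses a continuous selection of the resolvent of the normal cone, which he obtains from prox-regularity. We ask whether a selection that fixes the points of the set can exist without prox-regularity. In every infinite dimensional Hilbert space, we construct a bounded closed set that is prox-regular at none of its boundary points, together with a 1/2-Hölder retraction of the whole space onto it along proximal normals. Retractions of this kind, locally 1/2-Hölder, approximate uniformly every Lipschitz retraction onto a proper uniformly prox-regular subset. The exponent is optimal and infinite dimension is necessary: a continuous retraction along proximal normals forces prox-regularity if its pointwise modulus is $o(t^{1/2})$ or if the dimension is finite. For Fréchet normals in infinite dimension, every Hölder exponent below 1 occurs without prox-regularity, and the exponent 1 does not.

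## 1 Introduction

Let $C$ be a nonempty closed subset of a real Hilbert space $\mathcal H$, let $\phi:\mathcal H\to\mathcal H$, and consider the variational inequality

$$w\in N(C,x)+\phi(x),\tag{VI}$$

where $N(C,x)$ is a normal cone. Suppose that we are given a continuous mapping $\pi$, with values in $C$, such that

$$z-\pi(z)\in N(C,\pi(z)).\tag{1}$$

In other words, $\pi$ is a selection of $(I+N(C,\cdot))^{-1}$. For any $\delta>0$, the zeros of the natural map $x\mapsto x-\pi(x+\delta(w-\phi(x)))$ then solve (VI). The standard example is the metric projection $P_C$ onto a convex set.

Robinson [12] localized this reduction in order to study stability by degree theory over nonconvex sets in finite dimension. Kien and Yao [9] developed a version for reflexive spaces. In the Hilbert setting, Sebbah [14] isolated the existence of a continuous selection as his Hypothesis 1\*, and verified it for uniformly prox-regular sets [14, Theorem 4.16]. His selection is again $P_C$. This leaves open whether the hypothesis reaches any further than prox-regularity.

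The question needs a normalization, because a constant mapping onto an isolated point of $C$ satisfies (1). We require $\pi$ to fix the points of $C$, and we then call it a *normal retraction*.

For nearest points, the corresponding question is settled. A single-valued continuous $P_C$ on $\mathcal H$ forces convexity (Asplund [1]), and the local versions of this property characterize prox-regularity (Clarke, Stern and Wolenski [6]; Poliquin, Rockafellar and Thibault [11]). Bardamov and Skvortsov [2] recently showed that continuity cannot be omitted, by constructing nonconvex Chebyshev sets. Here we keep continuity and replace minimality by the first order condition (1). Other retractions onto nonconvex sets, such as those of Benyamini and Sternfeld [4] or of Goncharov and Pereira [8], are not required to satisfy (1). We know of no earlier retraction along proximal or Fréchet normals onto a set that is not prox-regular.

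We obtain three results. The main one is an approximation theorem in infinite dimension (Theorem 3.6). Suppose that a Lipschitz retraction of $\mathcal H$ onto a closed set $D\ne\mathcal H$ sends $\mathcal H\setminus D$ into the interior of $D$. Then it can be changed, by a perturbation of arbitrarily small 1/2-Hölder norm, into a retraction along proximal normals whose range is prox-regular at no boundary point. In particular, there are such retractions onto sets arbitrarily close to the unit sphere.

The second result shows that the first is sharp (Theorem 2.3). A retraction along proximal normals is locally the metric projection if its pointwise modulus is $o(t^{1/2})$, or if $\dim\mathcal H<\infty$. Both Hölder statements extend to a scale of cones between the proximal and the Fréchet cone.

The third result is that Sebbah's four relaxed hypotheses, taken together, do force prox-regularity at $x_0$ when $w$ ranges over a neighbourhood of $\phi(x_0)$ (Theorem 4.3).

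The construction borrows two classical ideas. One is Whitney's observation [15] that derivatives prescribed along a sufficiently rough set do not determine the values of a function on it. The other is the use of almost unused coordinates to put a mapping in general position, which is common in infinite dimensional topology. The difficulty specific to our problem is that $C$ determines both the normals and the set of points that have to be moved. We therefore construct $C$ and $\pi$ together.

Section 2 contains the background and the rigidity theorem. The construction occupies Section 3, and Section 4 draws the consequences for the hypotheses of [14].

## 2 A rigidity result using the squared displacement

### 2.1 Normal cones and prox-regularity

We write $B(x,r)$ for the open ball, $d_S$ for the distance to a set $S$, and $U_r(S)=\{d_S<r\}$. For $\alpha\in[1/2,1)$ and $x\in S\subseteq\mathcal H$, let $N_\alpha(S,x)$ be the set of vectors $v$ for which there is $\sigma\ge0$ such that

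$$\langle v,y-x\rangle\le\sigma|y-x|^{1/\alpha}\qquad\text{for all }y\in S.$$

Since $1/\alpha>1$, it is enough to check this for $y$ near $x$. The proximal, Fréchet, limiting and Clarke cones satisfy

$$N^P=N_{1/2}\subseteq N_\alpha\subseteq N^F\subseteq N^L\subseteq N^{Cl}.$$

A closed set $C$ is *prox-regular at* $x_0\in C$ if there are $\varepsilon,\rho>0$ such that

$$\langle v,x'-x\rangle\le\rho|v|\,|x'-x|^2\quad\text{for } x,x'\in C\cap B(x_0,\varepsilon),\ v\in N^L(C,x).\tag{2}$$

It is *$r$-prox-regular* if this holds with $\rho=1/(2r)$ for all $x,x'\in C$, and *uniformly prox-regular* if it is $r$-prox-regular for some $r>0$. We use the following known facts.

**Proposition 2.1.** *Let $C\subseteq\mathcal H$ be nonempty and closed.*

(a) *$C$ is prox-regular at $x_0$ if and only if $P_C$ is single-valued and continuous near $x_0$* [11, Theorem 1.3].

(b) *$C$ is $r$-prox-regular if and only if $P_C$ is single-valued and continuous on $U_r(C)$. In that case $P_C$ is Lipschitz on $U_{r/2}(C)$* [6], [11, Section 4].

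(c) *If $P_C$ is single-valued and continuous on $\mathcal H$, then $C$ is convex* [1].

(d) *The points that have a nearest point in $C$ are dense in $\mathcal H$* [5, Section 1.6].

**Definition 2.2.** Let $Z\subseteq\mathcal H$ be open and let $N$ be one of the above cones. An *$N$-retraction* $\pi:Z\to C$ is a continuous mapping that satisfies (1) on $Z$ and fixes every point of $C\cap Z$.

### 2.2 A rigidity result

**Theorem 2.3.** *Let $C$ be nonempty and closed, let $Z$ be open, and let $\pi:Z\to C$ be an $N$-retraction. Suppose that one of the following holds:*

(i) *$N=N_\alpha$ with $\alpha\in[1/2,1)$, and $|\pi(z')-\pi(z)|=o(|z'-z|^\alpha)$ as $z'\to z$, for each $z\in Z$;*

(ii) *$N=N^F$, and $|\pi(z')-\pi(z)|=O(|z'-z|)$ as $z'\to z$, for each $z\in Z$;*

(iii) *$N=N^P$ and $\dim\mathcal H<\infty$.*

*Then $\pi=P_C$ near each point of $C\cap Z$, and $C$ is prox-regular at these points. If $Z=U_r(C)$, resp. $Z=\mathcal H$, then $\pi=P_C$ on $Z$ and $C$ is $r$-prox-regular, resp. convex.*

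*Proof.* Put $v(z)=z-\pi(z)$ and $F=\frac12|v|^2$. We first show that $F$ is $C^1$ with gradient $v$. Expanding the square gives

$$F(z')-F(z)-\langle v(z),z'-z\rangle\ge-\langle v(z),\pi(z')-\pi(z)\rangle.$$

Consider a compact segment $z_t=z_0+th$, $t\in[0,T]$, in $Z$, with $|h|=1$. Set $x_t=\pi(z_t)$ and

$$G(t)=F(z_t)-\int_0^t\langle v(z_s),h\rangle\,ds.$$

If $\omega$ is the modulus of continuity of $v$ on the segment, then

$$G(t')-G(t)\ge-\langle v(z_t),x_{t'}-x_t\rangle-|t'-t|\,\omega(|t'-t|).\tag{3}$$

Since $v$ is continuous, it suffices to prove that $G$ is always constant.

Under (i) or (ii), inequality (3) gives $G(t')-G(t)\ge-o(|t'-t|)$ at every $t$. The continuous functions $G(t)$ and $G(T-t)$ thus have nonnegative lower right Dini derivatives. Both are nondecreasing, so $G$ is constant.

Under (iii), let $n=\dim\mathcal H$. For $k\in\mathbb N$, let $Z_k$ be the set of $z\in Z$ such that $\langle v(z),y-\pi(z)\rangle\le k|y-\pi(z)|^2$ for all $y\in C$. These sets cover $Z$. Following Minty's parametrization [10], put $q(z)=z+2k\pi(z)$. Adding the inequalities at $z,z'\in Z_k$ gives

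$$\langle q(z)-q(z'),\pi(z)-\pi(z')\rangle\ge|\pi(z)-\pi(z')|^2.$$

Hence, on $Z_k$, the pair $(z,\pi(z))$ is a Lipschitz function of $q(z)$. The graph of $\pi$ is therefore a countable union of sets $\Gamma_j$ of finite $n$-dimensional Hausdorff measure, each lying above a single $Z_k$.

By Eilenberg's inequality [7, 2.10.25], almost every fibre of a Lipschitz mapping from such a set into $\mathbb R^{n-1}$ has finite length, that is, finite one-dimensional Hausdorff measure. So, for almost every line parallel to $h$, the part of each $\Gamma_j$ above that line has finite length.

Suppose that our segment lies on such a line. Put $\gamma(t)=(z_t,x_t)$ and $I_j=\gamma^{-1}(\Gamma_j)$. For $t,t'\in I_j$, using (3) in both directions yields

$$|G(t')-G(t)|\le k|x_{t'}-x_t|^2+|t'-t|\,\omega(|t'-t|).$$

For any $\varepsilon>0$, this is at most $\varepsilon|\gamma(t')-\gamma(t)|$ once $|\gamma(t')-\gamma(t)|$ is small enough, uniformly on $I_j$. The length of $G(I_j)$ is then at most $\varepsilon$ times that of $\gamma(I_j)$, so it is zero. The interval $G([0,T])$ is null, and $G$ is constant. Any other segment in $Z$ is a limit of translates lying on such lines. Thus $\nabla F=v$ in all three cases.

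It follows that $|v|=\sqrt{2F}$ has a gradient of norm one wherever it is positive. It vanishes on $C\cap Z$, so

$$|z-\pi(z)|\le|z-y|\quad\text{whenever }y\in C\text{ and }[y,z]\subseteq Z.$$

If $z$ is near a point of $C\cap Z$, or if $Z$ is $U_r(C)$ or $\mathcal H$, this applies to every $y\in C$ with $|z-y|$ close enough to $d_C(z)$. Thus $\pi(z)$ is a nearest point and $F=\frac12d_C^2$ there. If $y$ is any nearest point of $z$, then $F-\frac12|\cdot-y|^2$ has a local maximum at $z$, which gives $y=\pi(z)$. Proposition 2.1 completes the proof. $\square$

## 3 Normal retractions through rough embeddings

In this section $\dim\mathcal H=\infty$ and $\alpha\in[1/2,1)$ is fixed. For $f:\mathcal H\to\mathcal H$ we set

$$\|f\|_\alpha=\sup_z|f(z)|+\sup_{z\ne z'}\frac{|f(z)-f(z')|}{|z-z'|^\alpha}.$$

We alternate two operations. The first perturbs a mapping on an open set $\Omega$ into an embedding $p$ so rough that $z-p(z)$ is normal to $p(\Omega)$. The second removes a thin open tube along $p(\Omega)$, so that these vectors become normal to everything that remains. The points of the tube must then be moved in their turn, and the tube becomes the next $\Omega$.

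### 3.1 Two auxiliary mappings

Let $K=K_1\oplus K_2$, where $K_1$ and $K_2$ are copies of $\mathcal H$. Choose an orthogonal decomposition $\mathcal H=\bigoplus_{j\ge0}\mathcal H_j$ and unitary mappings $T_j:K\to\mathcal H_j$. Let $Q_j$ be the projection onto $\bigoplus_{i\ge j}\mathcal H_i$, acting componentwise on $\mathcal H^2$. For $y\in\mathcal H^2$ and $b>0$, put

$$n(y,b)=\min\{j:|Q_jy|<b\}.$$

The first lemma selects, in a Lipschitz way, a copy of $K$ in the coordinates where $y$ is small.

**Lemma 3.1.** *There are linear isometries $J(y,b):K\to Q_{n(y,b)}\mathcal H$ such that, for all $(y,b)$ and $(y',b')$,*

(a) *$J(y,b)^*J(y',b')=cI$ for some $c\in[0,1]$;*

(b) $\|J(y,b)-J(y',b')\|\le24\,\dfrac{|y-y'|+|b-b'|}{\max(b,b')}$.

*Proof.* Define a sequence $\omega_j=\mu_j\beta_j$, $j\ge0$, by

$$\beta_j=\Big(1-\frac{|Q_jy|}{b}\Big)_+,\qquad\mu_0=1,\qquad\mu_j=\min\Big(1,\frac{|(Q_{j-1}-Q_j)y|}{b}\Big)\quad(j\ge1).$$

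With $n=n(y,b)$, we have $\beta_j=0$ for $j<n$, and

$$\sum_{j\ge n}\mu_j^2\le1+|Q_ny|^2/b^2\le2.\tag{4}$$

Let $m=n(y,b/2)$, so that $\beta_j\ge1/2$ for $j\ge m$. If $m=0$, then $\omega_0\ge1/2$. Otherwise $\sum_{j\ge m}\mu_j^2\ge\min(1,|Q_{m-1}y|^2/b^2)\ge1/4$. In both cases the $\ell^2$ norm satisfies $|\omega|\ge1/4$.

Use primes for the quantities attached to $(y',b')$. If $b=b'$, we may assume $n\le n'$. In the identity

$$\omega_j-\omega_j'=\mu_j(\beta_j-\beta_j')+(\mu_j-\mu_j')\beta_j',\tag{5}$$

the first term vanishes for $j<n$. So (4) gives $|\omega-\omega'|\le(\sqrt2+1)|y-y'|/b$.

If $y=y'$ and $b'\le b$, then again $n\le n'$, and

$$|\beta_j-\beta_j'|\le1-b'/b,\qquad|\mu_j-\mu_j'|\le(1-b'/b)\mu_j'.$$

Now (4) and (5) give $|\omega-\omega'|\le2\sqrt2\,(b-b')/b$. Combining the two cases,

$$|\omega-\omega'|\le3(|y-y'|+|b-b'|)/\max(b,b').$$

Normalizing multiplies this bound by at most $8$. Hence $J(y,b)=|\omega|^{-1}\sum_j\omega_jT_j$ has all the required properties. $\square$

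The second lemma provides roughness at a variable scale $b$.

**Lemma 3.2.** *There is a mapping $\psi$ from $\mathcal H\times(0,\infty)$ into the unit sphere of $K_1$ such that*

$$0\le\langle\psi(z,b),\psi(z',b')\rangle\le\exp\big(-(|z-z'|/b)^{2\alpha}\big),\tag{6}$$

$$|\psi(z,b)-\psi(z',b')|\le4(|z-z'|/b)^\alpha+4|\log(b/b')|.\tag{7}$$

*Proof.* By Schoenberg's theorem [13], the kernel $\exp(-|z-z'|^{2\alpha})$ is positive definite on $\mathcal H$. It therefore equals $\langle\psi_0(z),\psi_0(z')\rangle$ for a continuous mapping $\psi_0$ into a Hilbert space $K_0$, which we take to be the closed span of its range. The Hilbert dimension of $L^2(\mathbb R;K_0)$ is at most that of $\mathcal H$, so we regard this space as a subspace of $K_1$.

Let $c(t)=\sqrt{30}\,t(1-t)$ on $[0,1]$ and $c=0$ elsewhere. Then $\|c\|_2=1$ and $\|c'\|_2=\sqrt{10}$. Put

$$\psi(z,b)(t)=c(t+\log b)\,\psi_0(e^tz).$$

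On the support of this function, $1/b\le e^t\le e/b$. The Cauchy–Schwarz inequality gives (6). Moreover,

$$|\psi(z,b)-\psi(z',b)|^2\le2(e|z-z'|/b)^{2\alpha},\qquad|\psi(z',b)-\psi(z',b')|\le\sqrt{10}\,|\log(b/b')|,$$

and (7) follows. $\square$

### 3.2 Embedding result

We name the two structures that are passed from one operation to the other.

**Definition 3.3.** A triple $(\Omega,O,R)$ is *admissible* if $\Omega$ and $O$ are disjoint nonempty open sets and $R:\mathcal H\to\mathcal H$ is Lipschitz, with $R=I$ outside $\Omega$ and $R(\Omega)\subseteq O$.

Let $E=\mathbb R\oplus K_2$ and $k_0=(1,0)\in E$. A *normal frame* on a set $S\subseteq\mathcal H$ is a family of linear isometries $A_s:E\to\mathcal H$, $s\in S$, continuous in operator norm, such that for each $s\in S$,

$$|A_s^*(s'-s'')|=o(|s'-s''|)\quad\text{as }s',s''\to s\text{ in }S.$$

**Proposition 3.4.** *Let $(\Omega,O,R)$ be admissible and let $\varepsilon>0$. There is $p:\mathcal H\to\mathcal H$ with $p=I$ outside $\Omega$, $S:=p(\Omega)\subseteq O$ and $\|p-R\|_\alpha\le\varepsilon$, such that*

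(a) *$p:\Omega\to S$ is a homeomorphism, and each point of $\Omega$ has a neighbourhood on which $|p(z)-p(z')|\ge c|z-z'|^\alpha$ for some $c>0$;*

(b) *$z-p(z)\in N_\alpha(S,p(z))$ for all $z\in\Omega$;*

(c) *$S$ has a normal frame with $A_{p(z)}k_0=(p(z)-z)/|p(z)-z|$ for all $z\in\Omega$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $R$. We use two parameters: $\lambda\in(0,1)$, which will depend only on $L$, and $\tau\in(0,1/100]$, which is chosen last. Put

$$a(z)=\tau\min\big(1,d_{\mathcal H\setminus O}(Rz)\big)\quad(z\in\Omega),\qquad a=0\text{ outside }\Omega.$$

The first formula is positive on $\Omega$. It vanishes on the boundary of $\Omega$, which is fixed by $R$ and disjoint from $O$. Hence $a$ is $L$-Lipschitz on $\mathcal H$.

For $z\in\Omega$, let $J_z$ and $n(z)$ be the values of $J$ and $n$ at $((Rz,z),a(z)/20)$, and let $\psi_z=\psi(z,\lambda a(z))$. Define

$$\widetilde Rz=Rz-J_zJ_z^*(Rz-z),\qquad p(z)=\widetilde Rz+a(z)J_z\psi_z,$$

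and put $p=I$ outside $\Omega$. The orthogonal projection $J_zJ_z^*$ has its range in $Q_{n(z)}\mathcal H$, and $\widetilde Rz=(I-J_zJ_z^*)Rz+J_zJ_z^*z$. Consequently

$$|Q_{n(z)}(Rz-z)|\le\frac{a(z)}{10},\qquad|Q_{n(z)}\widetilde Rz|\le\frac{a(z)}{20},\qquad|p(z)-Rz|\le2a(z).\tag{8}$$

In particular $p(z)\in O$. Below we write $a=a(z)$ and $a'=a(z')$.

*Step 1: the increments of $p$.* By Lemma 3.1(b), $\max(a,a')\|J_z-J_{z'}\|$ is at most a constant times $|z-z'|$ on $\Omega$, with a constant depending only on $L$. So $z\mapsto a(z)J_z$ is Lipschitz on $\Omega$.

The same is true of $\widetilde R$. Indeed, suppose $n(z)\le n(z')$ and put $\xi=Rz-z$, $\xi'=Rz'-z'$. Then

$$J_zJ_z^*\xi-J_{z'}J_{z'}^*\xi'=(J_zJ_z^*-J_{z'}J_{z'}^*)Q_{n(z)}\xi+J_{z'}J_{z'}^*(\xi-\xi'),$$

and (8) applies. Thus there is $M\ge L$, depending only on $L$, such that

$$\big|p(z)-p(z')-aJ_z(\psi_z-\psi_{z'})\big|\le M|z-z'|\qquad(z,z'\in\Omega).\tag{9}$$

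We fix $\lambda=1/(2M)$.

*Step 2: the size of $f=p-R$.* We have $|f|\le2\tau$. Take $z,z'\in\mathcal H$ with $a\ge a'$ and $a>0$, and put $t=|z-z'|$. If $t\ge\lambda a$, then

$$|f(z)-f(z')|\le4a\le4\lambda^{-\alpha}\tau^{1-\alpha}t^\alpha.$$

If $t<\lambda a$, then $a'\ge a/2$, so $z'\in\Omega$ and $\log(a/a')\le2Lt/a$. By (7), (9) and $t\le\tau$,

$$|f(z)-f(z')|\le(M+9L)t+4a\Big(\frac t{\lambda a}\Big)^\alpha\le(M+9L+4\lambda^{-\alpha})\tau^{1-\alpha}t^\alpha.$$

We fix $\tau$ so small that $\|f\|_\alpha\le\varepsilon$. In particular $p$ is continuous.

*Step 3: proof of (a).* Let $z,z'\in\Omega$, and suppose first that $t:=|z-z'|/(\lambda a)\le1$. By (6), $|\psi_z-\psi_{z'}|^2\ge2(1-\exp(-t^{2\alpha}))\ge t^{2\alpha}$. Then (9) gives $|p(z)-p(z')|\ge at^\alpha-at/2$, whence

$$|p(z)-p(z')|\ge\frac a2\Big(\frac{|z-z'|}{\lambda a}\Big)^\alpha\quad\text{if }|z-z'|\le\lambda a.\tag{10}$$

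To handle distant points of $\Omega$, we claim that

$$|p(z)-p(z')|\le a/20\quad\Longrightarrow\quad|z-z'|\le\lambda a.\tag{11}$$

Under the assumption of (11), the estimates (8) give

$$|a-a'|\le\tau|Rz-Rz'|\le\tfrac3{100}(a+a').$$

So $a/a'$ and $a'/a$ lie in $[0.9,1.1]$. Label the two points $z_1,z_2$ so that $n(z_1)\le n(z_2)$, and put $a_i=a(z_i)$. The unit vector $u=J_{z_2}\psi_{z_2}$ belongs to both spaces $Q_{n(z_i)}\mathcal H$. By (6), (8) and Lemma 3.1(a),

$$\langle p(z_2),u\rangle\ge\frac{19}{20}a_2,\qquad\langle p(z_1),u\rangle\le\frac{a_1}{20}+a_1\langle\psi_z,\psi_{z'}\rangle.$$

Subtracting, we obtain

$$a_1\langle\psi_z,\psi_{z'}\rangle\ge\frac{19a_2-a_1-a}{20}\ge\frac34a_1.$$

Since $3/4>1/e$, inequality (6) proves (11). Together, (10) and (11) give (a).

*Step 4: proof of (b).* The decomposition

$$p(z)-z=(I-J_zJ_z^*)(Rz-z)+a(z)J_z\psi_z\tag{12}$$

is orthogonal. Hence $|p(z)-z|^2=|\widetilde Rz-z|^2+a(z)^2$ is locally Lipschitz on $\Omega$, although $p$ is not. Now

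$$2\langle z-p(z),p(z')-p(z)\rangle=|z-p(z)|^2-|z-p(z')|^2+|p(z')-p(z)|^2,$$

and locally $|z-p(z')|^2=|z'-p(z')|^2+O(|z-z'|)$. We combine this with (a) and $1/\alpha\le2$. Each point of $\Omega$ then has a neighbourhood, and a constant $\sigma$, such that

$$|\langle z-p(z),p(z')-p(z)\rangle|\le\sigma|p(z')-p(z)|^{1/\alpha}\tag{13}$$

for all $z,z'$ in that neighbourhood. As $p^{-1}$ is continuous on $S$, this proves (b).

*Step 5: proof of (c).* Put $e_z=(p(z)-z)/|p(z)-z|$ and

$$A_{p(z)}(t,k)=te_z+J_zk\qquad((t,k)\in\mathbb R\oplus K_2).$$

By (12), $e_z\perp J_zK_2$, so this is an isometry. By (a), it depends continuously on $p(z)$.

Let $s'=p(z')$ and $s''=p(z'')$ tend to $p(z)$, so that $z',z''\to z$. By (13),

$$\langle e_z,s'-s''\rangle=\langle e_z-e_{z'},s'-s''\rangle+\langle e_{z'},s'-s''\rangle=o(|s'-s''|).$$

Lemma 3.1(a) gives $J_{z'}K_1\perp J_zK_2$. So, by (9), the projection of $s'-s''$ onto $J_zK_2$ has norm at most $M|z'-z''|$. This is $O(|s'-s''|^{1/\alpha})$ by (a), and the proof is complete. $\square$

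### 3.3 Removing a tube

We need two classical theorems. By Kirszbraun's theorem [3, Chapter 1], a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By [4], the unit sphere of an infinite dimensional normed space is a Lipschitz retract of the closed unit ball. After rescaling, the latter gives a Lipschitz mapping $\theta$ from $E$ onto its unit sphere such that $\theta(\xi)=\xi/|\xi|$ for $|\xi|\ge1/2$.

**Proposition 3.5.** *Let $O$ be open, let $S\subseteq O$ be a nonempty set with a normal frame $(A_s)$, and let $\varepsilon>0$. Suppose that $-A_sk_0\in N_\alpha(S,s)$ for all $s\in S$. Then there is an admissible triple $(\Omega',O',R')$ such that $\Omega'\cup O'\subseteq O\setminus S$, $\|R'-I\|_\alpha\le\varepsilon$, and*

$$-A_sk_0\in N_\alpha(\mathcal H\setminus\Omega',s)\qquad\text{for all }s\in S.$$

*Proof.* Put $\eta=10^{-3}$.

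*Step 1: a transversal coordinate.* For each $s\in S$, choose an open ball $B_s\subseteq O$ centred at $s$, so small that $A_s^*$ is $\eta$-Lipschitz on $S\cap B_s$ and $\|A_{s'}-A_s\|\le\eta$ for $s'\in S\cap B_s$. Extend the restriction of $A_s^*$ to $S\cap B_s$ to an $\eta$-Lipschitz mapping $G_s:\mathcal H\to E$, and put $\Phi_s=A_s^*-G_s$.

Let $(\chi_s)$ be a locally finite, locally Lipschitz partition of unity on $\bigcup B_s$, with the support of $\chi_s$ contained in $B_s$. Set

$$\Phi=\sum_s\chi_s\Phi_s,\qquad\widehat A=\sum_s\chi_sA_s.$$

Then $\Phi=0$ on $S$ and $\|\widehat A\|\le1$.

Near a given $s\in S$, only finitely many indices $i$ contribute, and each of them satisfies $s\in B_i$. For these indices, $\Phi_i(s)=0$ and $\Phi_i-A_s^*$ is $2\eta$-Lipschitz. Write

$$\Phi(y)-\Phi(y')=\sum_i\chi_i(y)\big(\Phi_i(y)-\Phi_i(y')\big)+\sum_i\big(\chi_i(y)-\chi_i(y')\big)\Phi_i(y').$$

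The last sum is $o(|y-y'|)$ as $y,y'\to s$. So there is an open ball $V_s\subseteq B_s$, centred at $s$, on which

$$\Phi-A_s^*\text{ is }3\eta\text{-Lipschitz},\qquad\|\widehat A-A_s\|\le\eta,\qquad\widehat A\text{ is Lipschitz}.\tag{14}$$

*Step 2: the tube.* Let $V=\bigcup V_s$. For $y\in\mathcal H$, let $\ell(y)$ be the supremum of those $t\in(0,1]$ for which $B(y,t)$ lies in a single $V_s$ and $\widehat A$ is $(1/t)$-Lipschitz on $B(y,t)$. Put $\ell(y)=0$ if there is no such $t$. If $t$ qualifies for $y$ and $|y-y'|<t$, then $t-|y-y'|$ qualifies for $y'$. Hence $\ell$ is 1-Lipschitz. It is positive exactly on $V$.

For $\tau\in(0,\eta]$, define on $V$

$$r=\tau\ell,\qquad g=\Phi+\Big(r-\frac{d_S}{20}\Big)k_0,\qquad h=(r-|g|)_+,$$

and set

$$\Omega'=\{y\in V:|g(y)|<r(y)\},\qquad O'=\{y\in V:|g(y)|>r(y)\}.$$

These are disjoint open subsets of $O$. They miss $S$, since $|g|=r$ on $S$. If $y=s-tA_sk_0$ with $t>0$ small, then (14) gives $|g(y)|\le r(y)-t+3\eta t$. Thus $\Omega'\ne\emptyset$.

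Finally, put $R'=I+f$, where

$$f(y)=5h(y)\,\widehat A(y)\,\theta\big(g(y)/r(y)\big)\quad(y\in V),\qquad f=0\text{ outside }V.$$

Clearly $R'=I$ outside $\Omega'$. On each $V_s$, the mapping $g-A_s^*$ is $0.054$-Lipschitz. In particular, $g$ is 2-Lipschitz and $h$ is 3-Lipschitz there.

*Step 3: the inclusion $R'(\Omega')\subseteq O'$.* Let $y\in\Omega'$ and $y'=R'y$. Write $g,r,h$ for the values at $y$, and put $u=\theta(g/r)$. Since $|y'-y|\le5h<\ell(y)/2$, the two points lie in one $V_s$. By (14),

$$|g(y')-g-5hu|\le5h(0.054+\eta),\qquad r(y')\le r+5\tau h.$$

Therefore

$$|g(y')|-r(y')\ge|g+5hu|-r-h/2.$$

If $|g|\ge r/2$, then $u=g/|g|$ and $|g+5hu|-r=4h$. Otherwise $h>r/2$, and $|g+5hu|-r\ge6h-2r>2h$. In both cases $y'\in O'$.

*Step 4: the size of $f$.* We have $|f|\le5\tau\ell\le5\tau$. Let us show that $f$ is Lipschitz, with a constant independent of $\tau$. Take $y,y'$ with $\ell(y)\ge\ell(y')$, and put $t=|y-y'|$.

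If $t\ge\ell(y)/2$, then $|f(y)-f(y')|\le20\tau t$. Otherwise the two points lie in one $V_s$, and $\|\widehat A(y)-\widehat A(y')\|\le2t/\ell(y)$. If $h(y')=0$, then $|f(y)-f(y')|\le5h(y)\le15t$. If $h(y')>0$, then $|g(y')|<r(y')$, so that

$$\Big|\frac{g(y)}{r(y)}-\frac{g(y')}{r(y')}\Big|\le\frac{3t}{r(y)}.$$

Using $h(y)\le r(y)$, we get $|f(y)-f(y')|\le5(3+2\tau+3\operatorname{Lip}\theta)\,t$.

Thus $f$ is $M'$-Lipschitz with $M'$ independent of $\tau$, and

$$\|f\|_\alpha\le5\tau+(10\tau)^{1-\alpha}(M')^\alpha.$$

We fix $\tau$ so that this is at most $\varepsilon$.

*Step 5: the normals.* Fix $s\in S$ and put $u=A_sk_0$. Choose $\sigma$ such that

$$\langle u,s'-s\rangle\ge-\sigma|s'-s|^{1/\alpha}\qquad\text{for all }s'\in\overline S.$$

It remains to consider points $y\notin\Omega'$ close to $s$ with $d:=d_S(y)>0$. Pick $s'\in S$ with $|y-s'|\le2d$. Then $|s'-s|\le3|y-s|$, so we may assume $y,s'\in V_s$. Since $\Phi(s')=0$, (14) gives

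$$|\Phi(y)-A_s^*(y-s')|\le6\eta d.$$

In particular, $\xi=\Phi(y)-\frac d{20}k_0$ satisfies $|\xi|\le3d$. The condition $y\notin\Omega'$ reads $|\xi+r(y)k_0|\ge r(y)$, which implies $\langle\xi,k_0\rangle\ge-9d^2/(2r(y))$. Hence

$$\langle u,y-s'\rangle\ge\frac d{20}-6\eta d-\frac{9d^2}{2r(y)}.$$

As $y\to s$, we have $d\to0$ and $r(y)\to r(s)>0$. The right side is therefore nonnegative for $y$ near $s$, and then

$$\langle u,y-s\rangle\ge\langle u,s'-s\rangle\ge-3^{1/\alpha}\sigma|y-s|^{1/\alpha}.$$

This is the required inequality. $\square$

### 3.4 Approximation by normal retractions

**Theorem 3.6.** *Let $\dim\mathcal H=\infty$, $\alpha\in[1/2,1)$ and $\varepsilon>0$. Let $R$ be a Lipschitz retraction of $\mathcal H$ onto a closed set $D\ne\mathcal H$ such that $R(\mathcal H\setminus D)\subseteq\operatorname{int}D$. Then there are a closed set $C\subseteq D$ and an $N_\alpha$-retraction $\pi:\mathcal H\to C$ such that*

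(a) $\|\pi-R\|_\alpha\le\varepsilon$;

(b) *$C$ is prox-regular at none of its boundary points.*

*Proof.* Start with the admissible triple $(\Omega_0,O_0,R_0)=(\mathcal H\setminus D,\operatorname{int}D,R)$. Given $(\Omega_k,O_k,R_k)$, Proposition 3.4 provides $p_k$ and $S_k=p_k(\Omega_k)\subseteq O_k$. Proposition 3.5, applied to $S_k$ and $O_k$, provides the next triple. We arrange that

$$\|p_k-R_k\|_\alpha\le2^{-k-2}\varepsilon,\qquad\|R_{k+1}-I\|_\alpha\le2^{-k-2}\varepsilon.$$

By construction,

$$\Omega_k\cap O_k=\emptyset,\qquad S_k\subseteq O_k,\qquad\Omega_{k+1}\cup O_{k+1}\subseteq O_k\setminus S_k.$$

The sets $O_k$ thus decrease, and the sets $\Omega_k$ are pairwise disjoint. Each $S_k$ misses every $\Omega_j$. For $j\le k$ this holds because $S_k\subseteq O_j$, and for $j>k$ because $\Omega_j\subseteq\Omega_{k+1}\cup O_{k+1}$. Define

$$C=\mathcal H\setminus\bigcup_{k\ge0}\Omega_k,\qquad\pi=p_0+\sum_{k\ge1}(p_k-I).$$

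The series converges in $\|\cdot\|_\alpha$, and (a) holds. We have $\pi=I$ on $C$, and $\pi=p_k$ on $\Omega_k$ with $p_k(\Omega_k)=S_k\subseteq C$. So $\pi$ is a retraction onto the closed set $C$. For $z\in\Omega_k$, the two propositions give

$$z-\pi(z)\in N_\alpha(\mathcal H\setminus\Omega_{k+1},\pi(z))\subseteq N_\alpha(C,\pi(z)).$$

Suppose that $C$ is prox-regular at a boundary point $x_0$. For $z,z'$ near $x_0$, the points $\pi(z),\pi(z')$ are near $x_0$ and the normal $z-\pi(z)$ is small. So (2) gives

$$\langle z-\pi(z),\pi(z')-\pi(z)\rangle\le\tfrac14|\pi(z')-\pi(z)|^2.$$

Adding the same inequality with $z$ and $z'$ exchanged shows that $\pi$ is 2-Lipschitz near $x_0$. But every neighbourhood of $x_0$ meets some $\Omega_k$, and this contradicts Proposition 3.4(a). $\square$

For uniformly prox-regular sets, the condition on the interior can be dropped if uniform approximation is enough.

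**Corollary 3.7.** *Let $\dim\mathcal H=\infty$, $\alpha\in[1/2,1)$ and $\varepsilon>0$. Let $\varrho$ be a Lipschitz retraction of $\mathcal H$ onto a uniformly prox-regular set $D\ne\mathcal H$. Then there is a locally $\alpha$-Hölder $N_\alpha$-retraction $\pi$ of $\mathcal H$, with $\sup|\pi-\varrho|\le\varepsilon$, whose range is prox-regular at none of its boundary points. If $D$ is bounded, then $\pi$ is $\alpha$-Hölder on $\mathcal H$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $\varrho$. Choose $t>0$ so small that $6Lt\le\varepsilon/2$, that $D_t=\{d_D\le t\}\ne\mathcal H$, and that $P=P_D$ is Lipschitz on $D_{3t}$. Writing $d=d_D(z)$, put

$$Rz=\begin{cases}z,&d\le t,\\Pz+(2-d/t)(z-Pz),&t\le d\le2t,\\\varrho\big(Pz+(d/t-2)(z-Pz)\big),&2t\le d\le3t,\\\varrho(z),&d\ge3t.\end{cases}$$

The formulas agree on the overlaps and are Lipschitz on four closed sets that cover $\mathcal H$. So $R$ is Lipschitz. Since $d(2-d/t)<t$ for $d>t$, it maps $\mathcal H\setminus D_t$ into $\{d_D<t\}\subseteq\operatorname{int}D_t$.

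For $d\le3t$, both $Rz$ and $\varrho(z)$ lie within $Ld$ of $Pz$. Hence $|R-\varrho|\le6Lt$ everywhere. Apply Theorem 3.6 to $R$ and $D_t$, with $\varepsilon/2$. If $D$ is bounded, then $R$ is bounded and Lipschitz, hence $\alpha$-Hölder, and so is $\pi$. $\square$

## 4 Prox-regularity and the relaxed hypotheses

We return to [14, Section 4.3]. With the parameters of $C$ and $\phi$ fixed, the four hypotheses concern sets $W,X,Z\subseteq\mathcal H$ and a number $\delta>0$.

**Hypothesis 1\*.** There is a continuous $\pi:Z\to C\cap X$ satisfying (1).

**Hypothesis 2\*.** $x+\delta(w-\phi(x))\in Z$ for all $(w,x)\in W\times X$.

**Hypothesis 3\*.** Every $(w,x)\in W\times X$ that satisfies (VI) also satisfies $x=\pi(x+\delta(w-\phi(x)))$.

**Hypothesis 4\*.** $\phi$ is continuous on $X$.

Our normalization $\pi(x)=x$ is what Hypothesis 3\* requires of the solutions with $w=\phi(x)$.

### 4.1 The sharp exponents for Hypothesis 1\*

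**Theorem 4.1.** *Let $\dim\mathcal H=\infty$ and $\beta\in(0,1]$, and let $N$ be $N^F$ or $N_\alpha$ with $\alpha\in[1/2,1)$. The following are equivalent:*

(a) *some closed set $C$ has a $\beta$-Hölder $N$-retraction defined near a point of $C$ at which $C$ is not prox-regular;*

(b) *for every $\varepsilon>0$, there is a $\beta$-Hölder $N$-retraction of all of $\mathcal H$ onto a closed set that lies within Hausdorff distance $\varepsilon$ of the unit sphere and is prox-regular at none of its boundary points;*

(c) *$\beta\le\alpha$ if $N=N_\alpha$, and $\beta<1$ if $N=N^F$.*

*In particular, the condition for the proximal cone is $\beta\le1/2$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 2.3.

Assume (c). If $N=N^F$, put $\alpha=\max(\beta,1/2)$, so that in all cases $\beta\le\alpha$ and $N_\alpha\subseteq N$. The unit sphere is 1-prox-regular, and it is a Lipschitz retract of $\mathcal H$ by [4]. Corollary 3.7 gives an $\alpha$-Hölder $N_\alpha$-retraction whose range is as in (b). Being bounded, this retraction is also $\beta$-Hölder. $\square$

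For the sets in (b), the inequality $w\in N(C,x)+x$ has a Hölder branch of solutions $x=\pi(w)$, defined for every $w\in\mathcal H$.

For the two larger cones there is no such threshold, even in the plane.

**Example 4.2.** Let $\Lambda\subseteq[0,1]$ be closed, nowhere dense and of positive measure, and let $f(t)$ be the measure of $\Lambda\cap(-\infty,t]$. Put $C=\{(t,y):y\le f(t)\}$. The vector $(0,1)$ is a proximal normal at $(t,f(t))$ for $t\notin\Lambda$, hence a limiting normal for every $t$. Thus $(t,y)\mapsto(t,\min(y,f(t)))$ is a Lipschitz $N^L$-retraction. At a density point $t$ of $\Lambda$ we have $f'(t)=1$, so (2) fails at $(t,f(t))$ for $v=(0,1)$.

### 4.2 Hypotheses 1\*, 2\*, 3\* and 4\* together

Every zero of the natural map built from one of our retractions solves (VI). Hypothesis 3\* asks conversely that no solution be missed. When $w$ ranges over a neighbourhood of $\phi(x_0)$, this brings prox-regularity back.

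**Theorem 4.3.** *Let $C$ be closed, let $x_0\in C$, and let $N\supseteq N^P$. Suppose that Hypotheses 1\*, 2\*, 3\* and 4\* hold, with $X$ a neighbourhood of $x_0$ and $W$ a neighbourhood of $\phi(x_0)$. Then $\pi=P_C$ near $x_0$, and $C$ is prox-regular at $x_0$.*

*Proof.* By Hypothesis 2\*, $Z$ is a neighbourhood of $x_0$. Using Hypothesis 4\*, choose $t>0$ such that $B(x_0,t)\subseteq Z$, $B(x_0,2t)\subseteq X$, and

$$\phi(x)+v/\delta\in W\qquad\text{for }x\in B(x_0,2t),\ |v|<t.$$

Suppose that $z\in B(x_0,t)$ has a nearest point $x\in C$. Then $|z-x|<t$, $x\in B(x_0,2t)$ and $z-x\in N^P(C,x)$. So $x$ solves (VI) for $w=\phi(x)+(z-x)/\delta\in W$, and Hypothesis 3\* gives $x=\pi(z)$.

Such points $z$ are dense, by Proposition 2.1(d). By continuity, $|z-\pi(z)|=d_C(z)$ on all of $B(x_0,t)$. Thus $\pi(z)$ is a nearest point, and by the previous paragraph it is the only one. Proposition 2.1(a) applies. $\square$

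In [14, Theorem 4.18], the four hypotheses are obtained with $W$ a ball of arbitrary radius. Prox-regularity at the reference solution is therefore necessary for the conclusion of that theorem. By contrast, the continuous selection of [14, Theorem 4.16] can exist without prox-regularity, as a retraction defined on the whole space, exactly in the Hölder range given by Theorem 4.1.

Two questions remain open here. We do not know whether Theorem 2.3(iii) holds for Fréchet normals, nor whether Corollary 3.7 holds for every proper Lipschitz retract $D$.
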